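\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\capop}{cap}
\newcommand{\x}{\mathbf{x}}

\title{An Elementary Regret Analysis of\\ Online Adaptive Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the adaptive regret bound of Yuan and Lamperski for online principal component analysis (PCA), with the same algorithm, parameters and constants. The original proof rests on the Golden--Thompson inequality, on projections in quantum relative entropy, and on a case analysis for time-varying comparators. We use none of these. Capping is handled by adding up the mass that it clips off, and the exponential update by an entrywise comparison of two nonnegative matrices. Only the spectral theorem and one-variable calculus are needed.
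\end{abstract}

\section{Introduction}

An online learner commits to an action in each round and only then sees the loss. Its \emph{static regret} is its excess loss over the best single action for the whole sequence. This says little when the data drift, since every single action may then be poor. The \emph{adaptive regret} of \cite{hazan2009} is the largest such excess over all time intervals, each with its own best action.

For online PCA, static regret bounds were obtained in \cite{warmuth2008,nie2013} with the matrix exponentiated gradient update of \cite{tsuda2005}. Yuan and Lamperski \cite{yuan2019} inserted a fixed-share step \cite{herbster1998} into the algorithm of \cite{warmuth2008}. Their main result, \cite[Theorem 3]{yuan2019}, bounds its adaptive regret by $O(\sqrt{2LD}+D)$. Here $L$ bounds the loss of the best subspace, and $D$ grows logarithmically with the horizon.

Their proof, the only one we know of, has three ingredients.
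\begin{enumerate}
\item The exponential update is controlled by a theorem of \cite{warmuth2006}, which depends on the Golden--Thompson inequality.
\item Capping is identified with a projection in quantum relative entropy \cite{warmuth2008}, so that the generalized Pythagorean theorem \cite{herbster2001} applies.
\item The fixed-share analysis of \cite{cesa2012} is lifted to matrices. The comparator is switched on and off over time, and the resulting error is split into four trace terms.
\end{enumerate}

In this paper, the first ingredient is replaced by the fact that multiplication of nonnegative matrices is monotone in the entries (Lemma~\ref{lem:exp}). The second and third are replaced by one computation with vectors (Lemma~\ref{lem:cap}). The theorem then follows from a single telescoping sum.

Several ideas are borrowed. Tracking the log-weight of the comparator over an interval is the usual way to analyze fixed share for experts; see \cite{herbster1998,adamskiy2016}, and \cite{gyorgy2016} for a mirror descent framework that covers matrices. That idea alone shortens the third ingredient but leaves the other two in place. The inequality in Lemma~\ref{lem:exp} is known \cite{tsuda2005,warmuth2006}, and only its proof differs here. That proof uses a reduction to nonnegative off-diagonal entries, which we take from work on the rank-one case of the Bessis--Moussa--Villani conjecture \cite{katsnelson2016}. The final tuning of the step size is the calculation of \cite[Lemma 4]{freund1997}.

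Interval regret bounds for online PCA are also available for other algorithms, as in \cite{zhao2023}. They do not give the theorem considered here, which is about one specific update.

\subsection{Notation}

All matrices are real and $n\times n$. We write $A\preceq B$ for the semidefinite order and $A\le_{\mathrm e}B$ when $A_{ij}\le B_{ij}$ for all $i,j$. Fix $1\le k<n$ and put $d=n-k$. The capped simplex and its matrix version are
\[
\mathcal B_d^n=\Big\{\mathbf q\in\mathbb R^n:\ 0\le q_i\le\tfrac1d,\ \textstyle\sum_iq_i=1\Big\},
\qquad
\mathscr B_d^n=\Big\{Q=Q^\top:\ 0\preceq Q\preceq\tfrac1dI,\ \Tr Q=1\Big\}.
\]
A \emph{corner} is a vector of $\mathcal B_d^n$ with $d$ entries equal to $1/d$. The set of orthogonal projections of rank $k$ is $\mathcal S$.

\section{Problem Formulation}

In round $t=1,\dots,T$, the learner draws $P_t\in\mathcal S$, sees a point $\x_t$ with $\|\x_t\|_2\le1$, and pays $\|\x_t-P_t\x_t\|_2^2=\x_t^\top(I-P_t)\x_t$. Its adaptive regret is
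\[
\mathcal R_a=\max_{1\le r\le s\le T}\Big\{\sum_{t=r}^s\mathbb E\big[\x_t^\top(I-P_t)\x_t\big]-\min_{P\in\mathcal S}\sum_{t=r}^s\x_t^\top(I-P)\x_t\Big\}.
\]

Algorithm~\ref{alg:pca} restates \cite[Algorithm 4]{yuan2019}. Its sampling step is possible because every vector of $\mathcal B_d^n$ is a convex combination of corners \cite[Theorem 2]{warmuth2008}. Which combination is used plays no role below. The map $\capop_d$ is recalled in the next section.

\begin{algorithm}[ht]
\caption{Online adaptive PCA \cite{yuan2019}}
\label{alg:pca}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eta>0$, $\alpha\in(0,1)$, and a positive definite $W_1\in\mathscr B_d^n$.
\FOR{$t=1$ \textbf{to} $T$}
\STATE Write $W_t=U\diag(\mathbf w_t)U^\top$ with $U$ orthogonal, and draw a corner $\mathbf r$ with mean $\mathbf w_t$.
\STATE Play $P_t=I-d\,U\diag(\mathbf r)U^\top$ and receive $\x_t$.
\STATE With $Z_t=\Tr\exp(\ln W_t-\eta\x_t\x_t^\top)$, and with $\capop_d$ acting on the eigenvalues, set
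\[
V_{t+1}=\frac{\exp(\ln W_t-\eta\x_t\x_t^\top)}{Z_t},
\qquad
W_{t+1}=\capop_d\Big(\frac\alpha nI+(1-\alpha)V_{t+1}\Big).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

For an interval $[r,s]$, define
\[
\widehat L_{r,s}=\sum_{t=r}^sd\,\x_t^\top W_t\x_t,
\qquad
L_{r,s}=\min_{Q\in\mathscr B_d^n}\sum_{t=r}^sd\,\x_t^\top Q\x_t.
\]
Since $\mathbb E[I-P_t]=dW_t$, the first quantity is the expected loss of the algorithm on $[r,s]$. Since $(I-P)/d\in\mathscr B_d^n$ for every $P\in\mathcal S$, we have
\begin{equation}
\label{eq:regret}
\mathcal R_a\le\max_{1\le r\le s\le T}\big(\widehat L_{r,s}-L_{r,s}\big).
\end{equation}

\section{Sharing and Capping the Expert Weights}

Sharing and capping change only the eigenvalues, so we study them on vectors, as in the subset of experts problem of \cite{warmuth2008}.

The capping procedure takes a probability vector, sorted so that $\hat w_1\ge\dots\ge\hat w_n>0$. At stage $m=0,1,\dots$, it sets the first $m$ entries to $1/d$ and multiplies each other $\hat w_i$ by $c_m=(1-m/d)/\sum_{j>m}\hat w_j$. It stops once no entry exceeds $1/d$, which happens by stage $d-1$.

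If it does not stop at stage $m$, then $c_m\hat w_{m+1}>1/d$. Hence $c_m\sum_{j>m+1}\hat w_j<1-(m+1)/d$, that is, $c_m<c_{m+1}$. The final factor $c$ therefore satisfies $c\hat w_i\ge c_{i-1}\hat w_i>1/d$ at every entry $i$ that was set to $1/d$. So the output $\mathbf w=\capop_d(\hat{\mathbf w})$ is a probability vector of the form
\begin{equation}
\label{eq:cap}
w_i=\min\{1/d,\ c\hat w_i\},\qquad c\ge c_0=1.
\end{equation}
This form gives the following lemma.

\begin{lemma}
\label{lem:cap}
Let $\mathbf v$ be a positive probability vector, $\hat w_i=\alpha/n+(1-\alpha)v_i$, and $\mathbf w=\capop_d(\hat{\mathbf w})$. Then $w_i\ge\alpha/n$ for all $i$, and every $\mathbf q\in\mathcal B_d^n$ satisfies
\[
\sum_iq_i\ln\frac{v_i}{w_i}\le\frac{\alpha}{1-\alpha}.
\]
\end{lemma}

\begin{proof}
Both terms of the minimum in Eq.~\eqref{eq:cap} are at least $\alpha/n$, which proves the first claim.

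The clipped amounts $z_i=c\hat w_i-w_i$ are nonnegative and sum to $c-1$. Wherever $z_i>0$, we have $w_i=1/d\ge q_i$. Thus
\[
c\sum_iq_i\frac{\hat w_i}{w_i}=1+\sum_i\frac{q_i}{w_i}z_i\le1+\sum_iz_i=c.
\]
As $v_i\le\hat w_i/(1-\alpha)$, it follows that $\sum_iq_iv_i/w_i\le1/(1-\alpha)$. Now apply $\ln y\le y-1$.
\end{proof}

\section{Online Adaptive PCA}

The exponential update involves matrices that need not commute. However, the loss matrix has rank one, and this lets us choose a basis in which entries can be compared directly.

\begin{lemma}
\label{lem:exp}
For any symmetric matrix $A$, any $\x$ with $\|\x\|_2\le1$, and any $\eta\ge0$,
\[
\Tr\exp(A-\eta\x\x^\top)\le\Tr\exp(A)-(1-e^{-\eta})\,\x^\top\exp(A)\,\x.
\]
\end{lemma}

\begin{proof}
We may assume $\x\ne0$. Let $\mathbf b_1=\x/\|\x\|_2$, and let $\mathbf b_2,\dots,\mathbf b_n$ be an orthonormal basis of $\x^\perp$ that diagonalizes the quadratic form of $A$ restricted to $\x^\perp$. Choose their signs so that $\mathbf b_1^\top A\mathbf b_j\ge0$ for $j\ge2$. In this basis, all off-diagonal entries of $A$ are nonnegative, and $\x\x^\top=\diag(\|\x\|_2^2,0,\dots,0)$. So for $\theta\ge0$ and large enough $\lambda$,
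\[
0\ \le_{\mathrm e}\ \lambda I+A-\theta I\ \le_{\mathrm e}\ \lambda I+A-\theta\x\x^\top.
\]
An entrywise inequality between nonnegative matrices passes to their powers, and hence to their exponentials. Cancelling $e^\lambda$ gives $e^{-\theta}\exp(A)\le_{\mathrm e}\exp(A-\theta\x\x^\top)$. Take the $(1,1)$ entry and multiply by $\|\x\|_2^2$:
\[
e^{-\theta}\,\x^\top\exp(A)\,\x\ \le\ \x^\top\exp(A-\theta\x\x^\top)\,\x\ =\ -\frac{\mathrm d}{\mathrm d\theta}\Tr\exp(A-\theta\x\x^\top).
\]
The equality comes from differentiating the exponential series term by term and using cyclicity of the trace. Integrating over $\theta\in[0,\eta]$ proves the lemma.
\end{proof}

We can now prove \cite[Theorem 3]{yuan2019}.

\begin{theorem}
\label{thm:pca}
Let $T\ge1$, $L>0$, and $\|\x_t\|_2\le1$ for all $t$. Suppose that $L_{r,s}\le L$ for all $1\le r\le s\le T$. Run Algorithm~\ref{alg:pca} with
\[
\alpha=\frac1{dT+1},\qquad D=d\ln\big(n(1+dT)\big)+1,\qquad\eta=\ln\big(1+\sqrt{2D/L}\big).
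\]
If $W_1\succeq\frac\alpha nI$, and in particular if $W_1=I/n$, then
\[
\mathcal R_a\le\sqrt{2LD}+D.
\]
For any other initial matrix, $\mathcal R_a\le\sqrt{2LD}+D+1$. In all cases, $\mathcal R_a\le O(\sqrt{2LD}+D)$.
\end{theorem}

\begin{proof}
Fix $[r,s]$, let $Q\in\mathscr B_d^n$ attain $L_{r,s}$, and set $\Phi_t=-\Tr(Q\ln W_t)$. We have $\Phi_t\ge0$ because $W_t\preceq I$.

\emph{One round.} Let $\mathbf u_1,\dots,\mathbf u_n$ be the orthonormal eigenbasis shared by $V_{t+1}$ and $W_{t+1}$. The numbers $q_i=\mathbf u_i^\top Q\mathbf u_i$ form a vector of $\mathcal B_d^n$. So Lemma~\ref{lem:cap} gives $W_{t+1}\succeq\frac\alpha nI$ and
\[
\Phi_{t+1}\le-\Tr(Q\ln V_{t+1})+\frac\alpha{1-\alpha}=\Phi_t+\eta\,\x_t^\top Q\x_t+\ln Z_t+\frac1{dT}.
\]
Lemma~\ref{lem:exp} with $A=\ln W_t$ gives $\ln Z_t\le Z_t-1\le-(1-e^{-\eta})\,\x_t^\top W_t\x_t$. Therefore
\begin{equation}
\label{eq:step}
(1-e^{-\eta})\,\x_t^\top W_t\x_t\le\eta\,\x_t^\top Q\x_t+\Phi_t-\Phi_{t+1}+\frac1{dT}.
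\end{equation}

\emph{Summing.} Suppose that $W_r\succeq\frac\alpha nI$, which we have just shown for all $r\ge2$. Then $\Phi_r\le\ln(n/\alpha)$. Multiply Eq.~\eqref{eq:step} by $d$ and sum over $t=r,\dots,s$:
\[
(1-e^{-\eta})\,\widehat L_{r,s}\le\eta L_{r,s}+d\ln\frac n\alpha+1=\eta L_{r,s}+D.
\]

\emph{Tuning.} Put $\varepsilon=e^\eta-1=\sqrt{2D/L}$. Then $\eta\le\sinh\eta=(1-e^{-\eta})(1+\varepsilon/2)$ and $1/(1-e^{-\eta})=1+1/\varepsilon$. Hence
\begin{equation}
\label{eq:final}
\widehat L_{r,s}-L_{r,s}\le\frac{\varepsilon L}2+\frac D\varepsilon+D=\sqrt{2LD}+D.
\end{equation}

The only case left is $r=1$ with $W_1\not\succeq\frac\alpha nI$. The first round costs at most $1$. If $s\ge2$, then Eq.~\eqref{eq:final} applies to $[2,s]$, and $L_{2,s}\le L_{1,s}$. So the bound grows by at most $1$. By Eq.~\eqref{eq:regret}, the theorem follows.
\end{proof}

The explicit bound $\sqrt{2LD}+D$ is the one reached in the appendix of \cite{yuan2019}, whose first-round term $\ln n$ corresponds to the uniform start $W_1=I/n$.

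\section{Extension to Online Adaptive Variance Minimization}

This section is not needed for Theorem~\ref{thm:pca}. Start from $W_1=I/n$ and replace $\x_t\x_t^\top$ by a symmetric matrix $0\preceq C_t\preceq I$, so that $\x_t^\top W_t\x_t$ and $\x_t^\top Q\x_t$ become $\Tr(W_tC_t)$ and $\Tr(QC_t)$. Only the bound on $Z_t$ used the rank of the loss.

For general $C_t$ we fall back on the argument of \cite{tsuda2005,warmuth2006}. The Golden--Thompson inequality states that $\Tr e^{A+B}\le\Tr(e^Ae^B)$ for symmetric $A$ and $B$. Together with $e^{-\eta y}\le1-(1-e^{-\eta})y$ for $y\in[0,1]$, it gives
\[
Z_t\le\Tr\big(W_te^{-\eta C_t}\big)\le1-(1-e^{-\eta})\Tr(W_tC_t).
\]
Eq.~\eqref{eq:final} now follows as before. For $d=1$ capping does nothing, and we recover the bound for variance minimization over unit vectors \cite[Theorem 4]{yuan2019}. For diagonal $C_t$ all matrices commute, so Golden--Thompson is unnecessary, and we recover the bound for subsets of experts \cite[Theorem 1]{yuan2019}.

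\section{Conclusion}

The adaptive regret bound for online PCA follows from two elementary observations. Capping clips only those coordinates on which the learner has at least as much weight as any comparator. For a rank-one loss, there is a basis in which the matrix exponential can be compared entry by entry. The second observation uses the rank in an essential way, so our proof avoids Golden--Thompson for PCA but not for general covariance matrices.

\end{document}
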